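# Estimating a hidden pattern, up to a finite list, in an arbitrary independent background

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random word is inserted between two other words, or a random patch is placed somewhere in a lattice image. Can the law of this pattern be learned without a model for its surroundings? In the language of Gallegos and Ritter, this is estimation with spurious variants that overlap the regular one. We assume only that the objects have bounded size and that the pattern is independent of its context, that is, of position and background jointly. We prove that the law of the objects then leaves at most $D$ candidates for the law of the pattern. The number $D$ depends on the geometry alone and not on the alphabet. From $n$ objects, a fraction $\eta$ of them outliers, a list of at most $D$ laws attains the error $O((n^{-1/2}+\eta)^{1/D})$ in Kolmogorov-type distances. The proof rests on an integrality theorem for two-sided ideals of free algebras and on its analogue for translates of a polynomial.

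For patterns of fixed shape over a finite alphabet we obtain more. With at least three letters and enough possible positions, every pattern law is uniquely determined and estimable at the rate $n^{-1/2}$ for almost every context law. For the coin-tossing model we find the exact minimax rate of list estimation. Finiteness fails on circular strings, and it fails without independence.

*AMS subject classification:* 62G05; 62H12; 62G35; 16S10

*Keywords:* Estimation under ambiguity; Overlapping variants; Identifiability; Outliers; Motif discovery

## 1. Introduction

### 1.1. Overlapping variants—the general idea

Gallegos and Ritter [9] represent an ambiguous object by several candidate feature sets, its *variants*. At most one of them, the *regular* variant, comes from the population of interest. Their spurious model is meant for situations where next to nothing is known about the others. It leads to estimators that select one variant per object and fit the population to the selection. These estimators are not consistent. For normal populations, their error is shown in [9] to become small when the irregular variants are spread out widely enough.

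This leaves a basic question open: *can the regular population be learned at all if the source of the irregular variants is not modeled?*

The question is especially delicate in the main application of [9], where the variants are the substrings of a string. An irregular variant may then share all letters but one with the regular variant. It is neither independent of the regular variant nor diffuse given it. What can reasonably be assumed is that the regular substring is independent of *what surrounds it*. We show that this assumption suffices, up to a finite ambiguity.

Some ambiguity must remain, since the background may contain a second pattern with an equal claim to being the regular one. The point is that no background can make a continuum of populations look alike. This depends on the geometry: if the ends of the string are joined, even fair coin tossing as a background does so, see Section 4.1.

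### 1.2. Motivating examples

(a) *Motif discovery.* Each of $n$ DNA sequences contains a binding site at an unknown position. We allow any dependence among the letters of the site, and we allow its length to be random, so that insertions and deletions are covered. The flanking sequences may contain repeats and other motifs, and they may be dependent across the sample.

(b) *Segmentation.* A segment of unknown duration is embedded in a sequence of real or vector-valued measurements. Neither its beginning nor its end is marked.

(c) *Images.* A random patch of known shape covers part of a scene. The scene is arbitrary, and the position of the patch may depend on it.

### 1.3. Estimation in the presence of overlapping variants and outliers

Our main result, Theorem 2.1, says that every product moment of the regular population is a root of one universal *monic* polynomial whose coefficients are polynomials in observable moments. Position and background are thereby eliminated exactly, and no variant has to be selected. Finite identifiability and a uniformly consistent list estimator follow, Theorems 2.2 and 2.4. The estimator needs no bound on the number of outliers. In Section 3 we obtain uniqueness and the parametric rate for typical backgrounds, the minimax rate for the coin-tossing model of [9], and a lower bound on the exponent in general.

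Likelihood methods for motif discovery [2,16] specify a background distribution. So do the recovery guarantees of Fu, Kao and Wang [8] and the analysis of false positives by Zia and Moses [20]. Simcha, Price and Geman [18] found that the customary background models give overly optimistic assessments on real DNA. Multi-target detection [3] also avoids locating the pattern, but it assumes additive Gaussian noise. Nonparametric identification of latent structures [1,11] rests on conditional independence among the observed coordinates, whereas our background is unrestricted.

Lists of estimates are familiar from list-decodable learning [4], which applies to the pooled variants. In that model a list of fixed size cannot in general attain vanishing error, even for a normal mean [5]. We know of no earlier identifiability or consistency theorem for overlapping variants with an unrestricted background.

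The algebraic model for Theorem 2.1 is Kronecker's classical theorem that the coefficients of a monic factor of a monic polynomial are integral over those of the product. Here the observable polynomial is not a product. It is a *sum* of products with the unknown factor in different places. To deal with it we borrow Makar-Limanov's idea [17] of solving noncommutative equations by successive approximation in an algebra of symbols. Our approximation lemma is a Newton polygon argument of a kind known for valued differential and difference fields [6,15]. The lower bounds use moment matching, as for finite mixtures [12].

The results concern what is statistically possible. Our bound on $D$ is very large, and we do not claim that the general estimator is computationally efficient.

### 1.4. General notation and preliminaries

The alphabet $E$ is any measurable space, and $a..b$ denotes an interval of integers. We fix a countable class $\mathcal A$ of measurable subsets of $E$ that contains $\emptyset$ and $E$ and has finite Vapnik–Chervonenkis (VC) dimension $\kappa$. For a signed measure $\rho$ on a power of $E$, or on a finite union of powers, put

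$$\|\rho\|=\sup|\rho(A_1\times\dots\times A_j)|,$$

the supremum being taken over all rectangles with sides in $\mathcal A$. For $E=\mathbb R$ and rational half-lines this is the Kolmogorov norm. For finite $E$ we always take all subsets, and $\|\cdot\|$ is then equivalent to $\|\cdot\|_1$. The letter $c$ denotes positive constants that may change from line to line. The theorems are proved in the appendices.

## 2. Spurious backgrounds and outliers

An object $Y=C[X]$ is formed by inserting a regular variant $X$ into a *context* $C$. We consider two models.

(a) *The string model* (S). Fix $d\ge1$ and $\ell\ge0$, and put $L=d+\ell$. The regular variant is a word over $E$ of length at most $d$. A context is a pair $C=(U,V)$ of words of total length at most $\ell$, and $C[X]=UXV$ is the concatenation.

(b) *The window model* (W). Fix finite nonempty sets $W,H\subset\mathbb Z^k$, the shape and the possible positions. Put $\Lambda=H+W$, $d=\#W$, $b=\#H$, and $L=\#\Lambda$. The regular variant lies in $E^W$. A context consists of a position $h\in H$ and a background in $E^{\Lambda\setminus(h+W)}$. The object $C[X]\in E^\Lambda$ carries $X$ on $h+W$ and the background elsewhere. Its $b$ variants are its restrictions to the translates of $W$ by $H$. Strings with a motif of fixed length correspond to $W=1..d$ and $H=0..(L-d)$.

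We call $(d,\ell)$, respectively $(W,H)$, the *geometry*. If $X\sim\mu$ and $C\sim\nu$ are independent, we write $\nu[\mu]$ for the law of $C[X]$. A law $\mu$ is a *candidate* for a law $G$ if $G=\nu[\mu]$ for some $\nu$.

(c) *Sampling.* Our assumptions on the data are the following.

(SB) The regular variants $X_1,\dots,X_n$ are i.i.d. with law $\mu$ and independent of $(C_1,\dots,C_n)$. The joint law of the contexts is arbitrary.

(O) At most $\eta n$ of the objects $C_i[X_i]$, $0\le\eta\le1$, are replaced with other elements of the sample space. The replacement may depend on all the data.

In particular, each context may be a nuisance parameter of its own, in the spirit of the spurious model.

(d) *Moments.* Let $f=(f_1,\dots,f_d)$ be measurable functions $E\to[0,1]$ and let $f_0=1$. Number the sites of $X$ consecutively and put

$$\mu(f)=\mathbb E\prod_m f_m(X_m),$$

the product running over the sites of $X$. For a law $G$ of objects, let $g(G,f)$ be the vector of moments

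$$g_\beta=\int_{E^j}\prod_{m=1}^j f_{\beta_m}(y_m)\,G(\mathrm dy),\qquad \beta\in(0..d)^j. \tag{1}$$

Here $j\in0..L$ in (S) and $j=L$ in (W).

**2.1 Theorem** (*A universal moment equation*). *For each geometry in (S) or (W) there is a polynomial*

$$\Pi(z,g)=z^D+a_1(g)z^{D-1}+\dots+a_D(g),\qquad 1\le D\le(d+2)^{L(d+2)^d},$$

*with rational coefficients such that*

$$\Pi\big(\mu(f),\,g(\nu[\mu],f)\big)=0$$

*for all $E$, $f$, $\mu$, and $\nu$.*

If the variants do not overlap, as in (W) with $W=\{0\}$, the statement is elementary: the polynomial $\mathbb E\prod_{h\in H}(z-f_1(Y_h))$ will do, because at $z=\mu(f)$ the factor of the regular variant is centered and independent of the rest. Overlap destroys this independence.

From now on, $D$ is the degree in Theorem 2.1. We measure how well $\mu$ explains a law $G$ by

$$\Delta_G(\mu)=\inf_\nu\|G-\nu[\mu]\|.$$

**2.2 Theorem** (*Finite identifiability and stability*). *Let $G$ be any law of objects in (S) or (W).*

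(a) *There are at most $D$ candidates for $G$.*

(b) *There is a constant $c_0$, depending only on the geometry, such that among any $D+1$ laws $\mu_0,\dots,\mu_D$ there are two, $i\ne j$, with*

$$\|\mu_i-\mu_j\|\le c_0\max\{\Delta_G(\mu_i),\Delta_G(\mu_j)\}^{1/D}.$$

Since $d$ and $\ell$ are arbitrary, part (a) has the following consequence. Given a random word $Y$ of bounded length, there are only finitely many laws of words $X$ for which $Y$ is distributed as $UXV$ with $X$ independent of $(U,V)$.

### 2.3. The list estimator

Let $\mathcal M$ be any family of laws that contains $\mu$, for instance the normal family or the set of all laws. Let $\widehat G$ be the empirical law of the observed objects and put $\widehat\Delta=\Delta_{\widehat G}+1/n$.

**The list algorithm**

// Input: The observed objects.

// Output: A list $\widehat\mu_1,\widehat\mu_2,\dots$ of members of $\mathcal M$.

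(i) Put $\mathcal M_1=\mathcal M$ and $j=1$;

(ii) choose $\widehat\mu_j\in\mathcal M_j$ with $\widehat\Delta(\widehat\mu_j)\le2\inf_{\mathcal M_j}\widehat\Delta$;

(iii) put $\mathcal M_{j+1}=\{\mu'\in\mathcal M_j:\ \|\mu'-\widehat\mu_j\|>c_0(2\widehat\Delta(\mu'))^{1/D}\}$;

(iv) *if* $\mathcal M_{j+1}$ is empty then stop; *else* increase $j$ and go to (ii).

**2.4 Theorem** (*Uniform consistency*). *Assume (SB) and (O) in model (S) or (W). The list has at most $D$ entries. For every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\min_j\|\widehat\mu_j-\mu\|\le c\left(\sqrt{\frac{\kappa+\tau}{n}}+\eta\right)^{1/D},$$

*where $c$ depends only on the geometry.*

By the Borel–Cantelli lemma, the error tends to zero almost surely if the number of outliers is $o(n)$, whatever the contexts are.

## 3. Special backgrounds and regular populations

In this section we consider model (W) over a finite alphabet with $s\ge2$ letters.

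### 3.1. Typical backgrounds

The list and the slow rate in Theorem 2.4 are the price of the worst background. The context laws now form a finite-dimensional simplex, which we equip with Lebesgue measure.

**3.2 Theorem.** *Assume $(s-1)^{b-1}>s^d$. For every $\mu$ and almost every $\nu$ there is $c=c(\mu,\nu)$ with the following properties.*

(a) *For all $\mu'$ and $\nu'$ we have $\|\mu'-\mu\|_1\le c\,\|\nu'[\mu']-\nu[\mu]\|_1$. In particular, $\mu$ is the only candidate for $\nu[\mu]$.*

(b) *If (SB) and (O) hold and the contexts are i.i.d. with law $\nu$, then the first entry of the list satisfies*

$$\|\widehat\mu_1-\mu\|_1\le c\big(\sqrt{(1+\tau)/n}+\eta\big)$$

*with probability at least $1-e^{-\tau}$.*

The hypothesis holds for the dimensions $s=4$, $d=16$, $b=90$ of the genetic example in [9]. Note that backgrounds with i.i.d. letters form a null set. For them one has to rely on Theorem 2.4.

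### 3.3. A coin-tossing model

Let $\mu=\bigotimes_{w\in W}\mu_w$, the model of [9, Section 3.8]. The equation for non-overlapping variants can then be applied to each letter separately. For $w\in W$ and $e\in E$, put

$$\pi_{w,e}(z)=\frac1n\sum_{i=1}^n\prod_{h\in H}\big(z-\mathbf 1[Y_{i,h+w}=e]\big), \tag{2}$$

where $Y_i$ is the $i$th observed object. Choose one root of each of these $sd$ polynomials, take real parts, and for each $w$ project the resulting vector onto the probability simplex. This gives a list of at most $b^{sd}$ product laws.

Let $r(\mathcal M,N)$ be the minimax value of $\mathbb E\min_j\|\widehat\mu_j-\mu\|$. The infimum is over estimators that return at most $N$ laws. The supremum is over $\mu\in\mathcal M$ and all data satisfying (SB) and (O).

**3.4 Theorem.** *The following hold with constants that depend only on $s$, $N$, and the geometry.*

(a) *Let $\mathcal M$ consist of the product laws and let $N\ge b^{sd}$. Then $r(\mathcal M,N)$ is of exact order $(n^{-1/2}+\eta)^{1/b}$, and the list obtained from (2) attains this order.*

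(b) *Let $W=1..2$, $H=0..(L-2)$, and $M=\lfloor L^2/4\rfloor$, and let $\mathcal M$ consist of all laws. Then $r(\mathcal M,N)\ge c\,(n^{-1/2}+\eta)^{1/M}$ for every $N$. Moreover, some law has at least $M$ candidates.*

Thus dependence within the pattern has a real cost. Already for two sites, the list size and the exponent must grow at least quadratically with the number of variants. We have not determined their optimal values in general.

## 4. Two counterexamples

### 4.1. Circular strings

Model (W) makes sense with any abelian group in place of $\mathbb Z^k$. Suppose that the group has an element $u\ne0$ of finite order. Let $W=\{0,u\}$, let $H=\Lambda$ be the cyclic group generated by $u$, and let $E=\{-1,1\}$. Take the uniform law $\nu$ on contexts and

$$\mu_\theta(x)=\tfrac14\big(1+\theta(x_0-x_u)\big),\qquad|\theta|\le\tfrac12.$$

The density of $\nu[\mu_\theta]$ with respect to the uniform law is

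$$1+\frac\theta b\sum_{h\in H}(y_h-y_{h+u})=1.$$

So the uniform law has a continuum of candidates. On the other hand, a finite subset of a torsion-free abelian group lies in a copy of some $\mathbb Z^k$. By Theorem 2.2, *finite identifiability holds for all windows in an abelian group if and only if the group is torsion-free.*

### 4.2. Dependent contexts

Let $d=1$ and $b=2$, and let $Y$ be uniform on $\{-1,1\}^2$. If the two letters differ, declare the letter $1$ regular with probability $\theta$ and the other letter otherwise. The regular variant then has mean $\theta-\frac12$, while the law of $Y$ does not depend on $\theta$. Hence independence of pattern and context cannot be dropped.

## Appendix A. Algebraic tools

(a) *Generating polynomials.* Define the moment vectors $p$ of $\mu$ and $q$ of $\nu$ as in (1). The entries of $q$ are taken separately for each pair of lengths of $(U,V)$ in (S) and for each position $h$ in (W). Let $g=g(\nu[\mu],f)$.

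In (S), take noncommuting indeterminates $x_0,\dots,x_d$. Put $\xi_0=1+x_0$, $\xi_j=x_j$ for $j\ge1$, and $\xi_\alpha=\xi_{\alpha_1}\xi_{\alpha_2}\cdots$ for a word $\alpha$. Splitting according to the lengths of $U,X,V$ and using independence, we find

$$\mathsf G:=\sum_\beta g_\beta\xi_\beta=\sum_{\alpha',\alpha''}q_{\alpha',\alpha''}\,\xi_{\alpha'}\,\mathsf P\,\xi_{\alpha''},\qquad \mathsf P:=\sum_\alpha p_\alpha\xi_\alpha. \tag{3}$$

In (W), take commuting indeterminates $x_{u,j}$, $u\in\mathbb Z^k$, $j\in1..d$, and put $x_{u,0}=1$. Then

$$\mathsf G:=\sum_\beta g_\beta\prod_{u\in\Lambda}x_{u,\beta_u}=\sum_{h\in H}\mathsf Q_h\mathsf P_h,\qquad \mathsf P_h:=\sum_\alpha p_\alpha\prod_{w\in W}x_{h+w,\alpha_w}, \tag{4}$$

where $\mathsf Q_h=\sum_\alpha q_{h,\alpha}\prod_{u\in\Lambda\setminus(h+W)}x_{u,\alpha_u}$. We write $\mathsf P=\mathsf P_0$.

Each identity defines a bilinear map $g=\Phi(p,q)$ with integer coefficients, which makes sense over any field. Call a vector *normalized* if the entries whose function indices are all $0$ sum to $1$. Moment vectors of probability laws are normalized. If $p$ and $q$ are normalized, then so is $\Phi(p,q)$, and $\mathsf P$ and $\mathsf G$ have constant term $1$.

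The core of the paper is the following statement.

**Proposition A.** *Let $\mathbb F_0$ be a field of characteristic zero, and let $p,q$ be normalized vectors over the Laurent series field $\mathbb F_0((t))$. If all entries of $\Phi(p,q)$ lie in $\mathbb F_0[[t]]$, then so do all entries of $p$.*

The idea is that a pole of $p$ produces a zero of $\mathsf P$ infinitesimally close to the origin, in a suitable algebra. This is also a zero of $\mathsf G$. But $\mathsf G$ has no poles and equals $1$ at the origin, so it cannot vanish there. Two lemmas provide the zero.

(b) *Differential polynomials.* Let $\mathbb F$ be a field with commuting derivations $\partial_1,\partial_2$. We write $\mathbb F\{y\}$ for the ring of polynomials in the symbols $\partial_1^i\partial_2^{i'}y_j$, $j\in0..d$. Degree means total degree in these symbols.

**Lemma 1.** *There is a field $\mathbb F\supset\mathbb F_0$ with two commuting derivations that vanish on $\mathbb F_0$ such that every element of $\mathbb F\{y\}$ of positive degree has a zero in $\mathbb F^{d+1}$.*

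**Proof.** In characteristic zero, an irreducible differential polynomial lies in a prime differential ideal, its general component [14, Chapter IV, §6]. It therefore has a zero in the fraction field of the quotient ring. So every differential polynomial of positive degree has a zero in some differential field extension. By transfinite iteration, any differential field of characteristic zero has an extension in which all its polynomials of positive degree have zeros. Start from $\mathbb F_0$ with zero derivations, repeat this step countably often, and take the union. □

(c) *Generalized power series.* Let $\mathbb K=\mathbb F((t^{\mathbb Q}))$ be the field of formal sums $\sum_r a_rt^r$ with well-ordered support in $\mathbb Q$. Let $\mathcal R$ be the ring of such sums whose coefficients lie in $\mathbb F\{y\}$ and have bounded degree. The derivations act on the coefficients. We write $v$ for the least exponent that occurs, with $v(0)=\infty$. For a vector, $v$ is the minimum over its entries.

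For $F\in\mathcal R$, $a\in\mathbb K^{d+1}$, and $\gamma\in\mathbb Q$, define $F(a+t^\gamma y)\in\mathcal R$ and $F(a)\in\mathbb K$ by substituting in each coefficient. This is legitimate. Indeed, if the degrees are at most $e$, every substituted coefficient is supported by the sums of at most $e$ elements of $\operatorname{supp}a\cup\{\gamma\}$, and these sums form a fixed well-ordered set. Substitution respects sums, products, derivations, and composition.

**Lemma 2.** *If $F\in\mathcal R$ satisfies $F(0)=1$ and $v(F)<0$, then $F(a)=0$ for some $a\in\mathbb K^{d+1}$ with $v(a)>0$.*

**Proof.** Suppose not. For $v(a)>0$, let $v_j(a)$ be the value of $v$ at the homogeneous part of degree $j$ of $F(a+y)$. Then $v_0(a)$ is finite. The homogeneous part of $F$ of highest degree has positive degree and is unchanged by translation. Hence

$$\gamma(a)=\max_{j\ge1}\frac{v_0(a)-v_j(a)}{j}$$

is a rational number. The hypotheses give $\gamma(0)>0$.

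Let $R_{a,\gamma}\in\mathbb F\{y\}$ be the coefficient of the lowest power of $t$ in $F(a+t^\gamma y)$. The part of degree $j$ of this series starts at the exponent $v_j(a)+j\gamma$. Therefore

$$\deg R_{a,\gamma}>0\iff\gamma\le\gamma(a),\qquad R_{a,\gamma}(0)=0\iff\gamma<\gamma(a). \tag{5}$$

Moreover, if $\gamma>0$ and $a'=a+\zeta t^\gamma+(\text{higher powers})$ with $\zeta\in\mathbb F^{d+1}$, then

$$R_{a',\gamma}(y)=R_{a,\gamma}(y+\zeta). \tag{6}$$

Put $B(a)=\{a':v(a'-a)\ge\gamma(a)\}$. If $\gamma(a)>0$ and $a'\in B(a)$, then (5) and (6) give $\gamma(a')\ge\gamma(a)$, and hence $B(a')\subset B(a)$. This applies to $a=0$ and then to all $a\in B(0)$.

Consider the family of balls $B(a)$, $a\in B(0)$. Any nonempty chain $(B(a_i))_i$ in it has a common point $a^*$. To define it, give $a^*$ the same coefficient of $t^r$ as $a_i$ whenever $r<\gamma(a_i)$, and the coefficient $0$ if there is no such $i$. This is consistent because the balls are nested. The support of $a^*$ is a union of well-ordered initial segments and is thus well-ordered. The ball $B(a^*)$ is a lower bound of the chain. By Zorn's lemma, the family has a minimal member $B(a)$.

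By (5) and Lemma 1, $R_{a,\gamma(a)}$ has a zero $\zeta$. For $a'=a+\zeta t^{\gamma(a)}$, (5) and (6) give $\gamma(a')>\gamma(a)$. So $B(a')$ is strictly smaller than $B(a)$, a contradiction. □

**Proof of Proposition A.** Suppose that $p$ has a pole. Then

$$\mathsf P=t^{-r}(R+t\,\mathsf P'),\qquad r\ge1, \tag{7}$$

where $R\ne0$ is a polynomial over $\mathbb F_0$ and $\mathsf P'$ is a polynomial over $\mathbb F_0[[t]]$.

*The string model.* Let $\hbar$ be an indeterminate. We equip $\mathbb F_0\{y\}[[\hbar]]$ with the usual associative product of symbols,

$$F*F'=\sum_{j\ge0}\frac{\hbar^j}{j!}\,\partial_1^jF\;\partial_2^jF'. \tag{8}$$

Let $R^*(y)$ be the value of $R$ at $x_j=y_j$ with respect to this product.

We claim that $R^*(y)\ne0$. Otherwise, specialize the $y_j$ to arbitrary elements of $\mathbb F_0[z_1,z_2]$ with $\partial_i=\partial/\partial z_i$, and put $\hbar=1$. Then (8) is the composition of differential operators with polynomial coefficients, $z_1$ standing for $\mathrm d/\mathrm dz_2$. So $R$ vanishes on all tuples of such operators. In characteristic zero, every endomorphism of the space of polynomials of degree at most $N$ is the restriction of such an operator. Thus $R$ vanishes on matrices of all sizes. Letting the $x_j$ act by left multiplication on the free algebra modulo the words of length greater than $\deg R$, we get $R=0$. This proves the claim.

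Let $\hbar^e$ be the lowest power in $R^*(y)$, and now put $\hbar=t^{1/(e+1)}$. Formula (8) makes $\mathcal R$ and $\mathbb K$ associative unital algebras over $\mathbb F_0((t))$, because the derivations vanish on this field. The product commutes with substitution and satisfies $v(F*F')\ge v(F)+v(F')$. By (7), the series $F=\mathsf P^*(y)\in\mathcal R$ has

$$F(0)=1,\qquad v(F)=-r+\frac e{e+1}<0. \tag{9}$$

Lemma 2 yields $a$ with $v(a)>0$ and $\mathsf P^*(a)=0$. By (3), $\mathsf G^*(a)=0$. But $\mathsf G$ has constant term $1$ and coefficients in $\mathbb F_0[[t]]$, so that $v(\mathsf G^*(a)-1)>0$. This is a contradiction.

*The window model.* Choose an additive map $\lambda:\mathbb Z^k\to\mathbb Z$ that is injective on $W$, and put $\sigma_u=\exp(\lambda(u)\hbar\partial_1)$. These maps are automorphisms for the ordinary product, and $\sigma_{u+u'}=\sigma_u\sigma_{u'}$.

Substituting $x_{w,j}=\sigma_wy_j$ in $R$ gives a nonzero element of $\mathbb F_0\{y\}[[\hbar]]$. To see this, specialize the $y_j$ to polynomials in $z_1$ and put $\hbar=1$, $z_1=0$. By Taylor's formula, $\sigma_wy_j$ becomes $y_j(\lambda(w))$. These values can be prescribed arbitrarily by interpolation, and $\mathbb F_0$ is infinite.

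Let $\hbar^e$ be the lowest power in this element and put $\hbar=t^{1/(e+1)}$. The $\sigma_u$ become automorphisms of $\mathcal R$ and $\mathbb K$ that preserve $v$ and fix $\mathbb F_0((t))$. The series $F=\mathsf P((\sigma_wy_j)_{w,j})$ satisfies (9). Let $a$ be its zero from Lemma 2 and evaluate (4) at $x_{u,j}=\sigma_ua_j$. Each $\mathsf P_h$ takes the value $\sigma_h(F(a))=0$. So $\mathsf G$ vanishes at a point all of whose coordinates have $v>0$, which is the same contradiction as before. □

## Appendix B. Proofs

**Proof of Theorem 2.1.** Let $\mathcal C$ be the coordinate ring over $\mathbb Q$ of the affine space of normalized pairs $(p,q)$, and let $\mathbb M$ be its fraction field. Let $\mathcal B\subset\mathcal C$ be the $\mathbb Q$-algebra generated by the entries of $\Phi(p,q)$.

*Integrality.* Suppose that some $p_\alpha$ is not integral over $\mathcal B$. Then $1/p_\alpha$ is not a unit of the Noetherian domain $\mathcal B[1/p_\alpha]$. Localize this ring at a maximal ideal containing $1/p_\alpha$. A Noetherian local domain that is not a field is dominated by a discrete valuation ring of any given finitely generated extension of its fraction field [10, 7.1.7]. We apply this to the extension $\mathbb M$. By Cohen's structure theorem, the completion of the valuation ring is $\mathbb F_0[[t]]$ with $\mathbb F_0$ of characteristic zero. We obtain an embedding $\mathbb M\subset\mathbb F_0((t))$ under which $\mathcal B\subset\mathbb F_0[[t]]$ and $p_\alpha$ has a pole. This contradicts Proposition A. So all $p_\alpha$ are integral over $\mathcal B$.

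*The polynomial.* Let $N_p\le(d+2)^d$ and $N_g\le(d+2)^L$ be the numbers of entries of $p$ and $g$. By Noether normalization, $\mathcal B$ is integral over $\mathbb Q[\theta]$, where $\theta=(\theta_1,\dots,\theta_r)$ consists of algebraically independent linear combinations of the entries of $\Phi(p,q)$. We have $r<N_g$ because $\Phi(p,q)$ is normalized.

The number $\mu(f)$ is a fixed linear form $z(p)$, namely $\sum_{j=0}^dp_{(1,\dots,j)}$ in (S) and $p_{(1,\dots,d)}$ in (W). Let $\Pi$ be the minimal polynomial of $z(p)$ over $\mathbb Q(\theta)$. Since $z(p)$ is integral over the integrally closed ring $\mathbb Q[\theta]$, the coefficients of $\Pi$ lie in this ring. The relation $\Pi(z(p),\Phi(p,q))=0$ holds in $\mathcal C$, and hence for all real normalized $p$ and $q$.

*The degree.* We work over an algebraic closure $\overline{\mathbb M}$. Let $S$ be the set of normalized $p'$ for which there is a normalized $q'$ with $\theta(p',q')=\theta(p,q)$. The integral equations of the $p_\alpha$ over $\mathbb Q[\theta]$ show that $S$ is finite. Each root of $\Pi$ is the image of $z(p)$ under an automorphism of $\overline{\mathbb M}$ over $\mathbb Q(\theta)$, and such an automorphism sends $p$ into $S$. The roots are distinct, so $D\le\#S$.

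The condition on $q'$ is a linear system $T(p')q'=\omega$ with at most $N_g$ rows, where $\omega\ne0$ and $T$ is affine in $p'$. Let $Z_j$ be the set of normalized $p'$ with $\operatorname{rank}[T(p')\mid\omega]\le j$. Its Zariski-open subset where $\operatorname{rank}T(p')\ge j$ lies in $S$ and thus consists of isolated points of $Z_j$. These subsets, $j\in1..N_g$, cover $S$.

By Bézout's inequality [13], a subset of affine $m$-space defined by polynomials of degree at most $e$ has at most $e^m$ isolated points. The set $Z_j$ is defined by minors of degree at most $N_g$ in a space of dimension $N_p-1$. Hence $D\le N_g\cdot N_g^{N_p-1}\le(d+2)^{L(d+2)^d}$. □

**Proof of Theorem 2.2.** (b) Let $\mathcal F$ be the convex hull of the indicators of the sets in $\mathcal A$, and let $f\in\mathcal F^d$. By multilinearity, $|g_\beta(G,f)-g_\beta(G',f)|\le\|G-G'\|$. All moments lie in $[0,1]$, and $\Pi$ is Lipschitz on the unit cube. Theorem 2.1 therefore gives

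$$|\Pi(\mu_i(f),g(G,f))|\le c_1\Delta_G(\mu_i).$$

Since $\Pi(\cdot,g(G,f))$ is monic, $\mu_i(f)$ is within $(c_1\Delta_G(\mu_i))^{1/D}$ of one of its $D$ complex roots. Two of the $D+1$ indices belong to the same root. It thus suffices to find one $f$ such that

$$|\mu_i(f)-\mu_j(f)|\ge c_2\|\mu_i-\mu_j\|\quad\text{for all }i\ne j, \tag{10}$$

with $c_2>0$ depending only on $d$ and $D$. We may assume that all the distances are positive.

The probability of a rectangle is a value $\mu(f)$ or a difference of two such values, with arguments of the form $(\mathbf 1_{A_1},\dots,\mathbf 1_{A_j},0,\dots,0)$. So each pair $e=\{i,j\}$ has an $f^e\in\mathcal F^d$ with $|\mu_i(f^e)-\mu_j(f^e)|\ge\|\mu_i-\mu_j\|/3$. For $\lambda$ in the probability simplex indexed by the pairs, put $f^\lambda=\sum_e\lambda_ef^e$. Then $\psi_e(\lambda)=\mu_i(f^\lambda)-\mu_j(f^\lambda)$ is a polynomial of degree at most $d$ whose supremum norm on the simplex is at least $\|\mu_i-\mu_j\|/3$.

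The tuples $(\chi_e)$ of polynomial functions of degree at most $d$ on the simplex, each of supremum norm $1$, form a compact set. On it, $\max_\lambda\min_e|\chi_e(\lambda)|$ is continuous. It is also positive, because a product of nonzero polynomials is nonzero. So it is bounded away from zero. Applying this to the normalized $\psi_e$ proves (10).

(a) Any $D+1$ distinct laws are separated by finitely many measurable rectangles. Let $\mathcal A$ consist of their sides together with $\emptyset$ and $E$. If all these laws were candidates, then $\Delta_G$ would vanish at each, contradicting (b). □

**Proof of Theorem 2.4.** For $i<j$ we have $\widehat\mu_j\in\mathcal M_{i+1}\subset\mathcal M_i$. Step (ii) gives $\widehat\Delta(\widehat\mu_i)\le2\widehat\Delta(\widehat\mu_j)$, and step (iii) then gives

$$\|\widehat\mu_i-\widehat\mu_j\|>c_0\max\{\Delta_{\widehat G}(\widehat\mu_i),\Delta_{\widehat G}(\widehat\mu_j)\}^{1/D}.$$

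By Theorem 2.2(b), the algorithm stops after at most $D$ entries. The true law $\mu$ is removed at some step, so

$$\min_j\|\widehat\mu_j-\mu\|\le c_0(2\widehat\Delta(\mu))^{1/D}.$$

Let $G_n$ be the empirical law of the objects before replacement, and let $\nu_n$ be that of the contexts. Then

$$\widehat\Delta(\mu)\le\|G_n-\nu_n[\mu]\|+\eta+1/n.$$

Given the contexts, the objects are independent and $G_n$ has expectation $\nu_n[\mu]$. The rectangles form a class of VC dimension at most $c\kappa$. Symmetrization and the entropy bound for VC classes [19, Sections 2.2, 2.3, 2.6] do not require identical distributions. They bound the conditional mean of $\|G_n-\nu_n[\mu]\|$ by $c\sqrt{\kappa/n}$. By the bounded differences inequality, this mean is exceeded by more than $\sqrt{\tau/(2n)}$ with probability at most $e^{-\tau}$. □

**Proof of Theorem 3.2.** Fix $\mu$, put $m=(s-1)^{b-1}$, and let

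$$\delta_\nu(\mu')=\min_{\nu'}\|\nu'[\mu']-\nu[\mu]\|_1.$$

*Step 1: One window.* We regard a signed measure $\rho$ on $E^W$ as the multilinear form $\rho(\varphi)=\int\bigotimes_w\varphi_w\,\mathrm d\rho$ in vectors $\varphi_w\in\mathbb C^E$. We claim that for every $\mu'\ne\mu$ there are Euclidean unit vectors $\varphi_w$ with

$$\mu'(\varphi)=0,\qquad|\mu(\varphi)|\ge c\|\mu-\mu'\|_1, \tag{11}$$

where $c$ does not depend on $\mu'$.

For $\rho$ of total mass $0$ with $\|\rho\|_1=1$, let $\psi(\mu',\rho)$ be the maximum of $|\rho(\varphi)|$ over the tuples of unit vectors with $\mu'(\varphi)=0$. A nonzero multilinear form is square-free. If $\psi$ were $0$, the Nullstellensatz would therefore make $\rho$ a scalar multiple of $\mu'$, which the total masses exclude. Complex zeros of a nonzero polynomial persist under small changes of its coefficients, so $\psi$ is lower semicontinuous. By compactness it is bounded away from zero. This proves (11).

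*Step 2: Many test functions.* Order $\mathbb Z^k$ lexicographically, write $H=\{h_1<\dots<h_b\}$, and put $u_j=h_j+\max W$. The site $u_j$ lies in no earlier window. Assign the vectors (11) to the first window. Assign a fixed unit vector to all remaining sites except $u_2,\dots,u_b$.

Now treat $j=2,\dots,b$ in turn. The requirement that $\mu'$ annihilate the vectors on the $j$th window is one homogeneous linear equation for the vector at $u_j$. For each sequence of earlier choices, choose $s-1$ orthonormal solutions.

This yields $m$ product functions $\phi_1,\dots,\phi_m$ on $E^\Lambda$. They are bounded by $1$, their factors outside the first window are orthonormal, and $\int\phi_i\,\mathrm d\nu'[\mu']=0$ for all $\nu'$. The linear map $T\nu=(\int\phi_i\,\mathrm d\nu[\mu])_{i\le m}$ therefore satisfies $\|T\nu\|_\infty\le\delta_\nu(\mu')$.

The columns of $T$ that belong to the position $h_1$ form $\mu(\varphi)$ times a matrix with orthonormal rows. So $T^*T$ has $m$ eigenvalues of size at least $|\mu(\varphi)|^2$. Since $\operatorname{Re}(T^*T)\succeq T^*T/2$, there is a real subspace of dimension $m-1$, parallel to the simplex, on which $T$ multiplies lengths by at least $|\mu(\varphi)|/\sqrt2$. Fubini's theorem and (11) give, uniformly in $\mu'\ne\mu$,

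$$\operatorname{Leb}\{\nu:\delta_\nu(\mu')\le\varepsilon\|\mu'-\mu\|_1\}\le c\,\varepsilon^{m-1}. \tag{12}$$

*Step 3: All alternatives.* For $0<r\le1$ put

$$\omega_\nu(r)=r^{-1}\min\{\delta_\nu(\mu'):r\le\|\mu'-\mu\|_1\le2r\}.$$

The function $\delta_\nu$ is $1$-Lipschitz. For $\varepsilon\le1$, the shell in this formula has an $\varepsilon r$-net of at most $c\,\varepsilon^{1-s^d}$ points. By (12), uniformly in $r$,

$$\operatorname{Leb}\{\nu:\omega_\nu(r)\le\varepsilon\}\le c\,\varepsilon^{m-s^d}\le c\,\varepsilon.$$

Hence, for almost every $\nu$, all numbers $\omega_\nu(2^{-j})$, $j\ge0$, are positive. By Fatou's lemma, the set of $\nu$ for which they tend to zero is null, too. The function $\omega_\nu$ is semialgebraic, so it is monotone near $0$ [7, Chapter 3] and has a limit in $[0,\infty]$. It follows that $\inf_j\omega_\nu(2^{-j})>0$ for almost every $\nu$. This is (a).

For (b), step (ii) of the algorithm and the triangle inequality give

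$$\inf_{\nu'}\|\nu'[\widehat\mu_1]-\nu[\mu]\|\le3\|\widehat G-\nu[\mu]\|+1/n.$$

Apply (a) on the left, and (O) and Hoeffding's inequality on the right. □

**Proof of Theorem 3.4.** *Upper bound.* Consider a summand of (2) at $z=\mu_w(e)$ before replacement. Given a context with position $h$, the factor with index $h$ is centered. It is also independent of the other factors, because $\mu$ is a product law. The summands are thus conditionally independent, centered, and bounded by $1$. Hence

$$\mathbb E|\pi_{w,e}(\mu_w(e))|\le n^{-1/2}+2\eta.$$

The polynomial $\pi_{w,e}$ is monic of degree $b$, so it has a root within $|\pi_{w,e}(\mu_w(e))|^{1/b}$ of $\mu_w(e)$. Taking real parts, projecting, and forming the product law are Lipschitz operations. Jensen's inequality gives the upper bound in (a).

*Chains.* A *chain of length* $M$ consists of two distinct patterns $x^0,x^1$, objects $y^0,\dots,y^M$, and contexts $C^0,\dots,C^{M-1}$ such that $C^j[x^i]=y^{j+i}$. Let $\mu^\theta$ give mass $\theta$ to $x^1$ and mass $1-\theta$ to $x^0$. If the context is $C^J$ with a random index $J$, the object is $y^{J+I}$ with an independent Bernoulli variable $I$ of mean $\theta$.

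For (a), call two of the letters $0$ and $1$, order $H$ as above, and let $w_0=\min W$. Take for $y^j$ the indicator of $\{h_1+w_0,\dots,h_j+w_0\}$, for $x^0$ the zero pattern, and for $x^1$ the indicator of $w_0$. This is a chain of length $b$, and the $\mu^\theta$ are product laws.

For (b), take $x^0=10$ and $x^1=01$. With $a=\lfloor L/2\rfloor$, the word $1^a0^{L-a}$ is turned into $0^{L-a}1^a$ by $a(L-a)$ successive replacements of $10$ with $01$. This is a chain of length $\lfloor L^2/4\rfloor$.

If the index of the object is a sum of $M$ independent Bernoulli variables with distinct means, then any one of them can serve as $I$. This gives $M$ candidates.

*Lower bound.* Consider a chain of length $M$. Put $u=(z+1)/2$ and $\bar u=(z-1)/2$. For $\theta=(1+\varepsilon)/2$, the generating function of $I$ is $u+\varepsilon\bar u$. For $|\varepsilon|\le\frac12$, let

$$Q_\varepsilon=\sum_{j=0}^{M-1}(-\varepsilon\bar u)^ju^{M-1-j}.$$

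The coefficients of $\bar u^ju^{M-1-j}$ are bounded in modulus by those of $u^{M-1}$. So $Q_\varepsilon$ has nonnegative coefficients, and $Q_\varepsilon(1)=1$. Take i.i.d. contexts whose index $J$ has the generating function $Q_\varepsilon$. That of $J+I$ is then

$$(u+\varepsilon\bar u)\,Q_\varepsilon=u^M-(-\varepsilon\bar u)^M.$$

Thus the law of $J+I$ has density $1\pm|\varepsilon|^M$ with respect to the symmetric binomial law. Let $\mathbb P_0$ be the law of $n$ independent objects with binomial indices.

Without outliers, the data have Kullback–Leibler divergence at most $n\varepsilon^{2M}$ from $\mathbb P_0$, and hence total variation distance at most $\sqrt n|\varepsilon|^M$. If $\eta>0$, we may instead couple each object with a binomial one so that the two differ with probability at most $|\varepsilon|^M$. Replace the objects that differ, provided that there are at most $\eta n$ of them. By Markov's inequality, the resulting data are within $|\varepsilon|^M/\eta$ of $\mathbb P_0$. Consequently, for all

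$$|\varepsilon|\le\varepsilon_0:=\tfrac14\max\{n^{-1/2},\eta\}^{1/M},$$

there are admissible data within total variation distance $\frac14$ of $\mathbb P_0$.

Take $2N$ equally spaced values of $\varepsilon$ from $-\varepsilon_0$ to $\varepsilon_0$. The corresponding laws $\mu^\theta$ are more than $\varepsilon_0/(2N)$ apart. A list of $N$ laws comes within $\varepsilon_0/(4N)$ of at most $N$ of them. So one of them is missed with probability at least $\frac12$ under $\mathbb P_0$, and with probability at least $\frac14$ under its own data law. The risk is therefore at least $\varepsilon_0/(16N)$, which proves both lower bounds. □
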